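\documentclass[letterpaper,journal,final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Direct Proof of Local Stabilization from Noisy Data via
Approximate Nonlinearity Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Persis, Rotulo and Tesi showed that a semi-definite program built from
noisy data, when feasible, yields a locally stabilizing controller for an
unknown discrete-time nonlinear system. Their assumptions are that the input
enters linearly, that the nonlinear terms come from a known list and vanish
faster than linearly at the origin, and that the noise in the data obeys a
known energy bound. We prove this theorem by evaluating the quadratic form of
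the program at one vector and applying the triangle inequality. The proof
needs no auxiliary lemma, Schur complement or completion of squares. The same
evaluation covers their noise-free designs and leads to their estimates of
regions of attraction and robustly invariant sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{} controller computed from noisy measurements has to work for
every plant that could have produced them. For nonlinear plants, De Persis,
Rotulo and Tesi \cite{DRT} meet this requirement with a semi-definite program
(SDP). Its constraints stabilize the linear part of the closed loop, and its
cost makes the nonlinear part small. Their main result,
\cite[Theorem~6]{DRT}, certifies local stability when the noise in the data is
suitably bounded and the nonlinearities are of higher order at the
origin.\footnote{Statements of \cite{DRT} are numbered as in the arXiv version
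of January 2022.} This note gives a simpler proof of that result.

{\it Related literature.} The design rests on expressing the closed loop
through data. This was done for linear systems in \cite{DT20}, and the form
with process noise that is used below appears for linear systems in
\cite{BKSA}. The unknown noise is then removed with a tool from robust control,
such as multipliers \cite{BKSA}, a matrix S-lemma \cite{WCM} or Petersen's
lemma \cite{PH,BDT}. Schur complements connect the resulting inequality with a
convex program.

The proof in \cite{DRT} follows this pattern. It takes a Schur complement,
applies the elementary half of Petersen's lemma, takes a second Schur
complement and changes coordinates. It deduces that the linear part of the
closed loop is stable and concludes by linearization. The method is surveyed in
\cite{DT23,MSA}. Its noise-free exact version is recovered from a general
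framework in \cite{MDT}. A related design for contraction, whose proofs again
use Schur complements and Petersen's lemma, is given in \cite{HDT}, and the
conservatism of cancellation in safe control is examined in \cite{MKM}. We know
of no later proof of the noisy theorem that is simpler than the original one.

{\it Contribution.} We show that the required Lyapunov inequality can be read
off the matrix inequality of the SDP as it stands. It is enough to evaluate its
quadratic form at a vector built from the state and from the noise that actually
occurred in the experiment. The linear part of the closed loop is then a
contraction in a known norm, and the triangle inequality finishes the proof.
The SDP and the controller are those of \cite{DRT}, and no rank, excitation or
smoothness condition is added.

The theorem and the closed-loop representation are due to \cite{DRT}, and the
principles we use are classical. Restricting a quadratic form to the graph of
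an uncertainty is the easy direction of the S-procedure \cite{BEFB}; see
\cite{WCM} and \cite[Section~III-C]{HDT} for uses in data-driven control.
Treating the system equation as a constraint on the variables of a quadratic
form is the viewpoint of \cite{OS}. Our last step is the usual argument for
Ostrowski's theorem on attracting fixed points \cite[Section~10.1]{OR}, and we
write it out. What we contribute is the choice of vector that makes the
intermediate matrix inequalities of \cite{DRT} unnecessary.

{\it Outline.} Section~\ref{sec:framework} recalls the setting, and
Section~\ref{sec:main} contains the proof. Section~\ref{sec:robust} treats
regions of attraction and persistent disturbances. Section~\ref{sec:disc}
compares the argument with the original one.

{\it Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for
the induced matrix norm. The symbols $\succ$ and $\succeq$ refer to the usual
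order on symmetric matrices, and $(a,b,c)$ is the column obtained by stacking
$a$, $b$ and $c$.

\section{Framework}\label{sec:framework}

The plant is
\begin{equation}\label{eq:sys}
x^+=AZ(x)+Bu+Ed,\qquad Z(x)=\begin{bmatrix}x\\ Q(x)\end{bmatrix},
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and disturbance $d\in\R^s$. The map
$Q:\R^n\to\R^{S-n}$ and the matrix $E$ are known, while $A$ and $B$ are not.

An experiment of length $T$ gives matrices $U_0$, $Z_0$, $X_1$ and $D_0$ whose
columns are, respectively, $u(k)$, $Z(x(k))$, $x(k+1)$ and $d(k)$ for
$k=0,\ldots,T-1$. Only the first three are measured. By \eqref{eq:sys},
\begin{equation}\label{eq:data}
AZ_0+BU_0=X_1-ED_0.
\end{equation}
The hypotheses of \cite[Theorem~6]{DRT} are the following.

\begin{assumption}\label{ass:D}
$D_0D_0^\top\preceq\Delta\Delta^\top$ for a known matrix $\Delta$.
\quad $\Box$
\end{assumption}

\begin{assumption}\label{ass:Q}
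$Q(0)=0$, and $|Q(x)|/|x|\to0$ as $x\to0$. \quad $\Box$
\end{assumption}

The equality $Q(0)=0$ is implicit in \cite{DRT}, where it is what makes the
origin an equilibrium. As in that paper, stability refers to the closed loop
with $d\equiv0$ after the experiment has ended.

\section{Approximate nonlinearity cancellation}\label{sec:main}

\subsection{Control design from noisy data}

Fix $\Omega\succeq0$ (in \cite{DRT}, $\Omega\succ0$). The decision variables
are $P=P^\top\in\R^{n\times n}$, $Y\in\R^{T\times n}$,
$G_2\in\R^{T\times(S-n)}$ and $\epsilon\in\R$. The SDP of \cite{DRT} minimizes
$\|X_1G_2\|$ subject to
\begin{subequations}\label{eq:SDP}
\begin{gather}
Z_0\begin{bmatrix}Y&G_2\end{bmatrix}
=\begin{bmatrix}P&0\\0&I_{S-n}\end{bmatrix},\label{eq:SDPa}\\
L:=\begin{bmatrix}
P-\Omega&(X_1Y)^\top&Y^\top\\
X_1Y&P-\epsilon E\Delta\Delta^\top E^\top&0\\
Y&0&\epsilon I_T
\end{bmatrix}\succ0.\label{eq:SDPb}
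\end{gather}
\end{subequations}
The diagonal blocks of $L$ show that $P\succ0$ and $\epsilon>0$. We can thus set
\begin{equation}\label{eq:K}
G_1:=YP^{-1},\quad G:=\begin{bmatrix}G_1&G_2\end{bmatrix},\quad K:=U_0G,
\end{equation}
and
\begin{equation*}
V(x):=x^\top P^{-1}x,\qquad W(x):=x^\top P^{-1}\Omega P^{-1}x.
\end{equation*}
Note that $W\ge0$ and that $|x|_V:=V(x)^{1/2}$ is a norm.

\begin{theorem}[De Persis, Rotulo and Tesi]\label{thm:main}
Let Assumptions~\ref{ass:D} and~\ref{ass:Q} hold, and let $K$ be obtained
through \eqref{eq:K} from any solution of \eqref{eq:SDP}. Then the origin is a
locally exponentially stable, hence asymptotically stable, equilibrium of
\eqref{eq:sys} with $u=KZ(x)$ and $d\equiv0$. \quad $\Box$
\end{theorem}

\emph{Proof.} By \eqref{eq:SDPa}, $Z_0G=I_S$. Multiplying \eqref{eq:data} on the
right by $G$ gives $A+BK=(X_1-ED_0)G$, so the closed loop is
\begin{equation}\label{eq:closed}
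x^+=\Psi x+\Xi Q(x)+Ed,
\end{equation}
where $\Psi:=(X_1-ED_0)G_1$ and $\Xi:=(X_1-ED_0)G_2$.

At a vector $v=(a,-b,c)$, the quadratic form of $L$ is
\begin{multline}\label{eq:form}
v^\top Lv=a^\top(P-\Omega)a+b^\top Pb-2(b^\top X_1-c^\top)Ya\\
+\epsilon\big(|c|^2-|\Delta^\top E^\top b|^2\big).
\end{multline}
Given $x\neq0$, choose
\begin{equation}\label{eq:test}
a=P^{-1}x,\qquad b=P^{-1}\Psi x,\qquad c=D_0^\top E^\top b.
\end{equation}
The first two terms of \eqref{eq:form} equal $V(x)-W(x)$ and $V(\Psi x)$. The
third equals $-2b^\top(X_1-ED_0)G_1x=-2V(\Psi x)$. The fourth is nonpositive by
Assumption~\ref{ass:D}. Hence
\begin{equation}\label{eq:strict}
0<v^\top Lv\le V(x)-W(x)-V(\Psi x).
\end{equation}
Let $\rho^2$, with $\rho\ge0$, be the maximum of $V(\Psi x)+W(x)$ on the compact
set $\{V=1\}$. By \eqref{eq:strict} and homogeneity,
\begin{equation}\label{eq:key}
\rho<1,\qquad V(\Psi x)+W(x)\le\rho^2V(x)\quad\forall x\in\R^n.
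\end{equation}

Fix $\sigma\in(\rho,1)$. By Assumption~\ref{ass:Q}, there is $r>0$ such that
$|\Xi Q(x)|_V\le(\sigma-\rho)|x|_V$ on the ball $|x|_V\le r$. On this ball, with
$d=0$,
\begin{equation*}
|x^+|_V\le|\Psi x|_V+|\Xi Q(x)|_V\le\sigma|x|_V.
\end{equation*}
A solution that starts in the ball therefore stays in it and satisfies
$|x(k)|_V\le\sigma^k|x(0)|_V$ for all $k\ge0$. \quad $\blacksquare$

We make two remarks. First, \eqref{eq:closed} and \eqref{eq:key} were obtained
without Assumption~\ref{ass:Q}. Second, the rate can be bounded from the data.
Indeed, $v^\top Lv\ge\lambda_{\min}(L)|a|^2$ and $V(x)=a^\top Pa\le\|P\||a|^2$,
so \eqref{eq:strict} gives $\rho^2\le1-\lambda_{\min}(L)/\|P\|$.

\subsection{Noise-free data and exact cancellation}

Without noise, the designs of \cite{DRT} replace \eqref{eq:SDPb} by
\begin{equation}\label{eq:L0}
L_0:=\begin{bmatrix}P&(X_1Y)^\top\\X_1Y&P\end{bmatrix}\succ0.
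\end{equation}
The same proof then gives \cite[Theorems~1, 3 and~4]{DRT}.

\begin{corollary}\label{cor:free}
Let $d\equiv0$ both during and after the experiment. Let $P,Y,G_2$ satisfy
\eqref{eq:SDPa} and \eqref{eq:L0}, and apply $u=KZ(x)$ with $K$ as in
\eqref{eq:K}. If Assumption~\ref{ass:Q} holds, the origin is locally
exponentially stable. If $X_1G_2=0$, then for any $Q$ the closed loop is linear
and globally exponentially stable. \quad $\Box$
\end{corollary}

\emph{Proof.} Again $P\succ0$. Take $\Delta=0$ and $\Omega=0$. Since $D_0=0$, we
have $c=0$ in \eqref{eq:test}, and the right-hand side of \eqref{eq:form} is the
quadratic form of $L_0$ at $(a,-b)$. It is positive by \eqref{eq:L0}, so the
proof of Theorem~\ref{thm:main} applies. If $X_1G_2=0$, then $\Xi=0$, and
\eqref{eq:key} gives $|x^+|_V\le\rho|x|_V$ for every $x$. \quad $\blacksquare$

\section{Regions of attraction and robust invariance}\label{sec:robust}

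We next derive the set estimates of \cite{DRT} from \eqref{eq:key}. The bounds
on the nonlinear and disturbance terms are the ones found there. We only arrange
them as two instances of one inequality.

\begin{definition}[cf.\ \cite{Bla}]
A set is \emph{robustly positively invariant} (RPI) at level $\delta\ge0$ if it
contains the successor \eqref{eq:closed} of each of its points whenever
$|d|\le\delta$. \quad $\Box$
\end{definition}

Write $\langle y,z\rangle:=y^\top P^{-1}z$ and
\begin{multline*}
F(y,\alpha;z,\beta):=\langle y,z\rangle+\beta|E^\top P^{-1}y|\\
+\alpha|E^\top P^{-1}z|+\alpha\beta\|E^\top P^{-1}E\|.
\end{multline*}
If $|e|\le\alpha$ and $|f|\le\beta$, expanding the product and using the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\langle y+Ee,\,z+Ef\rangle\le F(y,\alpha;z,\beta).
\end{equation}
With $p:=G_1x$, $q:=G_2Q(x)$ and $\eta:=\|\Delta\|$, define
\begin{align*}
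\ell(x)&:=F\big(X_1(2p+q),\eta|2p+q|;X_1q,\eta|q|\big)-W(x),\\
g(x,\delta)&:=F\big(2X_1(p+q),2\eta|p+q|+\delta;0,\delta\big).
\end{align*}
Term by term, these are the functions $\ell$ and $g$ of
\cite[Section~VI-A]{DRT}. They involve only known quantities.

\begin{theorem}\label{thm:sets}
Let Assumption~\ref{ass:D} hold, and apply $u=KZ(x)$ with $K$ obtained from any
solution of \eqref{eq:SDP}. Let $\gamma>0$,
$\mathcal R_\gamma:=\{x:V(x)\le\gamma\}$, and let $\rho$ be as in
\eqref{eq:key}.
\begin{enumerate}
\item[(i)] If $\ell\le0$ on $\mathcal R_\gamma$ and $d\equiv0$, every solution
starting in $\mathcal R_\gamma$ stays there and satisfies
$|x(k)|_V\le\rho^k|x(0)|_V$.
\item[(ii)] If $V(x)+\ell(x)+g(x,\delta)\le\gamma$ at every
$x\in\mathcal R_\gamma$ with $\ell(x)+g(x,\delta)>0$, then $\mathcal R_\gamma$
is RPI at level $\delta$. \quad $\Box$
\end{enumerate}
\end{theorem}

\emph{Proof.} Put $H:=X_1-ED_0$, so that $\Psi x=Hp$ and $x^+=H(p+q)+Ed$. Then
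\begin{multline*}
V(x^+)=V(\Psi x)+\langle H(2p+q),Hq\rangle\\
+\langle2H(p+q)+Ed,Ed\rangle.
\end{multline*}
Let $|d|\le\delta$. Assumption~\ref{ass:D} gives $\|D_0\|\le\eta$, so by
\eqref{eq:CS} the two products are at most $\ell(x)+W(x)$ and $g(x,\delta)$,
respectively. With \eqref{eq:key}, we obtain
\begin{equation}\label{eq:step}
V(x^+)\le\rho^2V(x)+\ell(x)+g(x,\delta).
\end{equation}
Since $g(x,0)=0$, iterating \eqref{eq:step} with $\delta=0$ proves (i). In (ii),
the bound $V+\ell+g\le\gamma$ holds on all of $\mathcal R_\gamma$, because it is
automatic where $\ell+g\le0$. Thus \eqref{eq:step} gives $V(x^+)\le\gamma$.
\quad $\blacksquare$

Part (i) contains \cite[Proposition~2]{DRT}, where $\ell<0$ on
$\mathcal R_\gamma\setminus\{0\}$ and $\ell(0)=0$. The factor $\rho^2$ in
\eqref{eq:step} gives convergence directly, even if $Q$ is discontinuous.
Part (ii) contains \cite[Theorem~7]{DRT}: if $|d(k)|\le\delta$ during the
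experiment, then $D_0D_0^\top=\sum_kd(k)d(k)^\top\preceq T\delta^2I_s$, which is
Assumption~\ref{ass:D} with $\Delta=\delta\sqrt T I_s$. The same reasoning
covers a neglected nonlinearity $d=d(x)$ that is bounded by $\delta$ on
$\mathcal R_\gamma$ and at the data points. This is \cite[Theorem~8]{DRT}.

\textbf{Example 1.} Take $n=m=s=1$, $Q(x)=x^2$, $E=1$ and $|d|\le\delta=0.1$.
Suppose that the inputs $1,-3,0$ produce the states $0,1,-1,0$. With
$\Delta=0.1\sqrt3$ and $\Omega=0.9$, the choice
\begin{equation*}
P=1,\quad\epsilon=10,\quad Y=\tfrac12(1,1,-1),\quad G_2=\tfrac12(1,1,1)
\end{equation*}
satisfies \eqref{eq:SDPa} and gives $X_1Y=X_1G_2=0$. It also satisfies
\eqref{eq:SDPb}, since $\epsilon\Delta^2=0.3<P$ and
$|Y|^2=0.75<\epsilon(P-\Omega)$. The controller is $u=-x-x^2$. For $|x|\le5$,
\begin{align*}
\ell(x)&\le0.0225\,(2|x|+x^2)x^2-0.9x^2\le-0.1x^2,\\
g(x,\delta)&\le0.03\,(|x|+x^2)+0.01\le0.91,
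\end{align*}
so $V+\ell+g<25$. By Theorem~\ref{thm:sets}, the interval $[-5,5]$ lies in the
region of attraction and is RPI at level $0.1$.

Although the cost is zero, stability need not be global. The plant
$x^+=1.1x+1.2x^2+1.1u+d$ produces these data with
$D_0=\begin{bmatrix}-0.1&0&-0.1\end{bmatrix}$. Its undisturbed closed loop is
$x^+=0.1x^2$, which diverges when $|x(0)|>10$. \quad $\blacksquare$

\section{Discussion}\label{sec:disc}

Formula \eqref{eq:form} shows where the saving comes from. Fix $a$ and $b$, and
denote its right-hand side by $\varphi(c)$. Then
\begin{equation*}
\varphi(c)=\varphi(c_*)+\epsilon|c-c_*|^2,\qquad c_*:=-\epsilon^{-1}Ya.
\end{equation*}
The first Schur complement in the proof of \cite[Lemma~3]{DRT} passes to
$\varphi(c_*)$, and so removes the square. The completion of squares in
\cite[Lemma~4]{DRT} adds the same square back, with $c=D^\top E^\top b$ for an
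admissible noise matrix $D$. These two operations cancel, and neither is needed
if one starts from that value of $c$. The second Schur complement and the change
of coordinates are replaced by the substitutions for $b$ and $a$ in
\eqref{eq:test}.

A second cancellation occurs at the end. The original proof passes from a
Lyapunov inequality to the eigenvalues of $\Psi$, and then relies on stability
by linearization. The standard proof of that principle goes back from the
eigenvalues to a Lyapunov function. Keeping the norm $|\cdot|_V$ throughout
avoids both passages.

\section{Conclusions}

The stabilization theorem of \cite{DRT} follows, under its original hypotheses,
from the data identity \eqref{eq:data}, the substitution \eqref{eq:test} and the
triangle inequality. The same substitution gives the noise-free designs and,
with the Cauchy--Schwarz inequality, the estimates of attraction and invariance.
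We have not revisited the other results of \cite{DRT}, such as the converse
parametrizations of controllers and the probabilistic bounds on the noise.

\begin{thebibliography}{99}

\bibitem{DRT}
C.~De~Persis, M.~Rotulo, and P.~Tesi, ``Learning controllers from data via
approximate nonlinearity cancellation,'' \emph{IEEE Trans. Autom. Control},
vol.~68, no.~10, pp.~6082--6097, 2023. arXiv:2201.10232.

\bibitem{DT20}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization,
optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65,
no.~3, pp.~909--924, 2020.

\bibitem{BKSA}
J.~Berberich, A.~Koch, C.~W. Scherer, and F.~Allg\"ower, ``Robust data-driven
state-feedback design,'' in \emph{Proc. American Control Conference}, 2020.
arXiv:1909.04314.

\bibitem{WCM}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback
controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans.
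Autom. Control}, vol.~67, no.~1, pp.~162--175, 2022.

\bibitem{PH}
I.~R. Petersen and C.~V. Hollot, ``A Riccati equation approach to the
stabilization of uncertain linear systems,'' \emph{Automatica}, vol.~22, no.~4,
pp.~397--411, 1986.

\bibitem{BDT}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's
lemma,'' \emph{Automatica}, vol.~145, art.~110537, 2022.

\bibitem{DT23}
C.~De~Persis and P.~Tesi, ``Learning controllers for nonlinear systems from
data,'' \emph{Annual Reviews in Control}, vol.~56, art.~100915, 2023.

\bibitem{MSA}
T.~Martin, T.~B. Sch\"on, and F.~Allg\"ower, ``Guarantees for data-driven
control of nonlinear systems using semidefinite programming: A survey,''
arXiv:2306.16042, 2023.

\bibitem{MDT}
N.~Monshizadeh, C.~De~Persis, and P.~Tesi, ``A versatile framework for
data-driven control of nonlinear systems,'' arXiv:2405.10064, 2024.

\bibitem{HDT}
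Z.~Hu, C.~De~Persis, and P.~Tesi, ``Enforcing contraction via data,''
arXiv:2401.07819, 2024.

\bibitem{MKM}
A.~Modares, B.~Kiumarsi, and H.~Modares, ``Data-based low-conservative
nonlinear safe control learning,'' arXiv:2604.01156, 2026.

\bibitem{BEFB}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix
Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{OS}
M.~C. de~Oliveira and R.~E. Skelton, ``Stability tests for constrained linear
systems,'' in \emph{Perspectives in Robust Control}. Springer, 2001,
pp.~241--257.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear
Equations in Several Variables}. Academic Press, 1970.

\bibitem{Bla}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35,
no.~11, pp.~1747--1767, 1999.

\end{thebibliography}

\end{document}
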